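\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}

\title[Exact rates of the corrected proximal and contraction method]{Exact Convergence Rates of the Proximal and Contraction Method with Kim's and Maing\'e's Correction Terms}
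\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The correction terms of Kim and of Maing\'e both improve the residual of the proximal point method from order $N^{-1/2}$ to order $N^{-1}$. We determine their effect on the proximal and contraction method for monotone mixed variational inequalities. With Kim's correction, the worst-case residual has exact order $N^{-1/2}$, so the acceleration is lost. With Maing\'e's correction, under an explicit parameter condition, the iterates converge weakly and the exact order is $N^{-3/4}$. The upper bounds hold in every real Hilbert space. The lower bounds hold in $\mathbb R^{10}$ and come from a resonance between the contraction step length and the correction term.
\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a real Hilbert space, let $\T:\HH\to\HH$ be monotone and Lipschitz continuous, and let $g:\HH\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The mixed variational inequality problem is to find $\bar x\in\operatorname{dom}g$ such that
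\begin{equation}\label{MVI}
\ip{\T\bar x}{u-\bar x}+g(u)-g(\bar x)\ge0\qquad\forall u\in\HH .
\end{equation}
Equivalently, $0\in(\T+\partial g)\bar x$. We write $\mathcal S$ for the solution set.

The projection and contraction method (PCM) of He \cite{He} (see also \cite{ST}) is called the proximal and contraction method when $g$ is general. From a point $w_n$ it computes
\begin{equation}\label{PC}
\begin{cases}
y_n=\prox_{\lambda g}(w_n-\lambda\T w_n),\qquad d_n=w_n-y_n-\lambda(\T w_n-\T y_n),\\[2pt]
x_{n+1}=w_n-\gamma\tau_nd_n,\qquad \tau_n=\ip{w_n-y_n}{d_n}/\|d_n\|^2 .
\end{cases}
\end{equation}
For $w_n=x_n$, Fej\'er monotonicity shows that the smallest of the first $N$ residuals is $O(N^{-1/2})$. An $O(N^{-1})$ bound is known for a different quantity, the gap at an averaged iterate \cite{CGH}. An inertial version was studied by Dong \textit{et al.} \cite{Dong}.

When the step is a resolvent, $x_{n+1}=J(w_n)$, correction terms give faster residual rates. Kim \cite{Kim} obtained $O(N^{-1})$ with
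\begin{equation}\label{Kim}
w_n=x_n+\tfrac{n-1}{n+1}(x_n-x_{n-1})+\tfrac{n-1}{n+1}(w_{n-2}-x_{n-1}).
\end{equation}
This is a form of Halpern's iteration \cite{CC,Lieder}, and it is optimal \cite{PR}. For relaxed resolvent and forward-backward steps, Maing\'e \cite{M1,M2} obtained weak convergence and the rate $o(N^{-1})$. In our notation, the extrapolation in \cite{M2} is
\begin{equation}\label{Mainge}
w_n=x_n+\Big(1-\frac{a+b+1}{n+n_0-1}\Big)(x_n-x_{n-1})+\Big(1-\frac{b+1}{n+n_0-1}\Big)(w_{n-1}-x_n),
\end{equation}
with $a,b>1$. The fast Krasnoselskii--Mann methods of \cite{BCF,BN} are of the same type.

Motivated by these works, Nwakpa \textit{et al.} \cite{source} combined \eqref{PC} with relaxation, an inertial term and two correction terms, all with constant coefficients. They proved weak convergence and reported a numerical speed-up, but gave no rate. Their paper raises the following question: \emph{how much of the acceleration in \eqref{Kim} and \eqref{Mainge} survives when the resolvent is replaced by the step \eqref{PC}?}

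The existing theory does not answer this. The analyses in \cite{BCF,BN,Kim,M1,M2} use nonexpansiveness, whereas \eqref{PC} is in general only quasi-nonexpansive. Results on inexact Halpern iterations, such as \cite{Yang}, assume tolerances that decay at a prescribed rate. The anchored extragradient methods of \cite{COZ,Chen,YR} attain $O(N^{-1})$, but they use other steps, without the factor $\tau_n$. We prove the following results.
\begin{itemize}
\item With Maing\'e's correction, the iterates converge weakly and the best residual is $O(N^{-3/4})$ (Theorems \ref{weak} and \ref{upper}). If $L$ is the Lipschitz constant of $\T$, this holds for all $a,b>1$ when $\lambda L\le1/2$, and for all sufficiently large $a,b$ when $\lambda L<1$.
\item No choice of the parameters improves the exponent $3/4$ (Theorem \ref{lower}).
\item With Kim's correction, the exact order is $N^{-1/2}$, already for linear $\T$ and a subspace constraint (Theorems \ref{kimupper} and \ref{lower}).
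\end{itemize}
Thus two corrections with the same worst-case order for resolvents have different orders for the PCM, and the one that is optimal for resolvents is the slower. To our knowledge, the rate $N^{-3/4}$ and both lower bounds are new.

Our upper bound uses averages of points in the graph of a monotone operator, an idea from the ergodic analysis of Monteiro and Svaiter \cite{MS}. The lower bounds use continuous-time models like those of \cite{BCF,SPR}, together with classical first-order averaging. Resonance caused by externally prescribed oscillations is known for numerical integrators \cite{Piche} and for stochastic momentum methods \cite{Banman}. In our examples the method generates the oscillation itself.

Section \ref{pre} collects the tools we need. Section \ref{main} states the algorithm and proves the upper bounds. Section \ref{examples} constructs the examples that match them.

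\section{Preliminaries}\label{pre}

We write $N_\Omega$ for the normal cone operator of a convex set $\Omega$. The following facts are standard.

\begin{lemma}[\cite{BC}]\label{standard}
\begin{enumerate}
\item[(a)] The operator $\T+\partial g$ is maximal monotone. In particular, its graph is sequentially closed in the weak$\times$strong topology.
\item[(b)] Let $F$ be monotone and continuous on a nonempty compact convex set $\Omega\subset\mathbb R^k$. Then $F+N_\Omega$ is maximal monotone and has a zero. Its Yosida approximation $G$ of index $s>0$ is monotone and $s^{-1}$-Lipschitz on $\mathbb R^k$, and has the same zeros. Moreover, $G(x)\in(F+N_\Omega)(x-sG(x))$ for all $x$, and $\|G(x)\|\le\|F(x)\|$ for $x\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{definition}
Let $a>0$, $b\ge0$ and $n_0\ge\max\{1,a+b\}$. Put $t_n=n+n_0$, $\alpha_n=a/t_n$, $\beta_n=b/t_n$ and, if $b>0$, $\rho=a/b$. For elements $u,v$ of a real vector space, define
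\[
\mathcal M_n(u,v)=\big((1-\alpha_n)u+\alpha_nv,\ (1-\beta_n)v+\beta_nu\big).
\]
\end{definition}

Since $\rho\beta_n=\alpha_n$, direct expansion gives the next lemma.

\begin{lemma}\label{mix}
Let $b>0$ and $(u',v')=\mathcal M_n(u,v)$. Then $u'+\rho v'=u+\rho v$. If $u,v\in\HH$, then also
\[
\|u'\|^2+\rho\|v'\|^2=\|u\|^2+\rho\|v\|^2-\alpha_n(2-\alpha_n-\beta_n)\|u-v\|^2 .
\]
\end{lemma}

\section{Main Results}\label{main}

The following assumptions are in force throughout.

\begin{assup}\label{ass}
\
\begin{enumerate}
\item[(A$_1$)] $\T$ is monotone and $L$-Lipschitz on $\HH$, the function $g$ is proper, convex and lower semicontinuous, and $\mathcal S\ne\emptyset$.
\item[(A$_2$)] $\gamma\in(0,2)$, $\mu\in(0,1)$, $\lambda>0$ and $\lambda L\le\mu$.
\end{enumerate}
\end{assup}

\begin{algo}\label{alg}
Proximal and Contraction Method with Kim's or Maing\'e's Correction
\begin{itemize}
\item[\textbf{STEP 1:}] Choose $x_0\in\HH$, and set $w_0=z_0=x_0$ and $n=0$.
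\item[\textbf{STEP 2:}] Compute $y_n,d_n,\tau_n,x_{n+1}$ by \eqref{PC}, with $\tau_n=1$ if $d_n=0$.
\item[\textbf{STEP 3:}] Set $(w_{n+1},z_{n+1})=\mathcal M_n(x_{n+1},z_n)$. Increase $n$ by one and return to \textbf{STEP 2}.
\end{itemize}
\end{algo}

\begin{remark}
\begin{enumerate}
\item Eliminating $z_n$ gives exactly \eqref{Mainge}. A similar moving-anchor form appears in \cite{YZ}.
\item Scheme \eqref{Kim} is algebraically equivalent to $w_{n+1}=\frac1{n+2}w_0+\frac{n+1}{n+2}(2J(w_n)-w_n)$, whatever the map $J$. Hence $(a,b,n_0)=(1,0,2)$ gives the sequence $\{w_n\}$ of Kim's scheme, with $J$ replaced by the step \eqref{PC} with factor $\gamma/2$.
\item The method of \cite{source} has inertia $\alpha$, correction parameter $\delta$ and relaxation $\theta$. In terms of the variable $s_n=x_n+\delta(w_{n-1}-x_n)$ used there, it reads $w_n=s_n+\alpha(s_n-s_{n-1})$ and $s_{n+1}=w_n-(1-\delta)\theta\gamma\tau_nd_n$. So $\delta$ and $\theta$ only rescale $\gamma$, and we do not carry them separately.
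\end{enumerate}
\end{remark}

We put $e_n=w_n-y_n$, $h_n=\gamma\tau_n$, $R=\dist(x_0,\mathcal S)$ and
\[
\res_N=\min_{0\le n\le N}\dist\big(0,\lambda(\T+\partial g)y_n\big).
\]
In this section, $C$ and $c$ denote positive constants that depend only on $a,b,n_0,\gamma,\mu$. After a translation, we assume that $0\in\mathcal S$ and $\|x_0\|=R$.

\begin{lemma}\label{basic}
We have $d_n\in\lambda(\T+\partial g)y_n$ and
\begin{equation}\label{tau}
(1-\mu)\|e_n\|\le\|d_n\|\le(1+\mu)\|e_n\|,\qquad |1-(1-\mu^2)\tau_n|\le\mu .
\end{equation}
In particular, $\frac1{1+\mu}\le\tau_n\le\frac1{1-\mu}$. For every $u\in\mathcal S$, we have $\ip{d_n}{y_n-u}\ge0$ and
\begin{equation}\label{fejer}
\|x_{n+1}-u\|^2=\|w_n-u\|^2-2h_n\ip{d_n}{y_n-u}-\gamma(2-\gamma)\tau_n^2\|d_n\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The inclusion is the optimality condition for $y_n$. By (A$_2$), $\|d_n-e_n\|\le\mu\|e_n\|$. Squaring shows that this is equivalent to $\|d_n-(1-\mu^2)e_n\|\le\mu\|d_n\|$. These two inequalities give \eqref{tau}. The remaining claims follow from monotonicity and $\ip{e_n}{d_n}=\tau_n\|d_n\|^2$.
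\end{proof}

\begin{theorem}\label{kimupper}
If $(a,b)=(1,0)$, then $\res_N\le CRN^{-1/2}$ for all $N\ge1$.
\end{theorem}

\begin{proof}
Convexity and \eqref{fejer} give $t_n\|w_{n+1}\|^2\le(t_n-1)(\|w_n\|^2-c\|d_n\|^2)+R^2$. Summing, we obtain $c\sum_{n\le N}n\|d_n\|^2\le(N+n_0)R^2$.
\end{proof}

For the rest of this section, $b>0$. Put $\Delta_{jk}=\ip{d_j-d_k}{y_j-y_k}$, which is nonnegative by monotonicity.

\begin{lemma}\label{bounded}
The vectors $x_n,y_n,z_n,w_n$ have norm at most $CR$, and for all $n$,
\[
\sum_{k\ge0}\|d_k\|^2\le CR^2,\qquad\Big\|\sum_{k<n}h_kd_k\Big\|\le CR,\qquad\sum_{j,k<n}\Delta_{jk}\le CnR^2 .
\]
\end{lemma}

\begin{proof}
For $u\in\mathcal S$, let $V_n(u)=\|w_n-u\|^2+\rho\|z_n-u\|^2$. By Lemma \ref{mix} and \eqref{fejer},
\begin{equation}\label{V}
V_{n+1}(u)\le V_n(u)-2h_n\ip{d_n}{y_n-u}-c\|d_n\|^2 .
\end{equation}
With $u=0$, this gives the bound on the iterates, the first estimate, and $\sum_kh_k\ip{d_k}{y_k}\le CR^2$. Lemma \ref{mix} also gives $\sum_{k<n}h_kd_k=w_0+\rho z_0-w_n-\rho z_n$, which proves the second estimate. The third follows from the identity
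\[
\tfrac12\sum_{j,k<n}h_jh_k\Delta_{jk}=\sum_{j<n}h_j\sum_{k<n}h_k\ip{d_k}{y_k}-\Big\langle\sum_{k<n}h_kd_k,\sum_{k<n}h_ky_k\Big\rangle .\qedhere
\]
\end{proof}

\begin{theorem}\label{weak}
If $b>0$, then $\{x_n\}$ converges weakly to a point of $\mathcal S$.
\end{theorem}

\begin{proof}
By Lemma \ref{bounded}, $d_n$, $e_n$ and $x_{n+1}-w_n$ tend to $0$. By Lemma \ref{standard}(a), every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\mathcal S$. Let $u,u'$ be two such points. By \eqref{V}, $V_n(u)-V_n(u')$ converges, and hence so does $\ip{x_{n+1}+\rho z_n}{u-u'}$. Now
\[
z_{n+1}=\big(1-(1+\rho)\beta_n\big)z_n+\beta_n(x_{n+1}+\rho z_n),\qquad 0<(1+\rho)\beta_n\le1,\qquad\sum_n\beta_n=\infty .
\]
It follows that $\ip{z_n}{u-u'}$ converges. Therefore $\ip{x_n}{u-u'}$ converges, which forces $u=u'$.
\end{proof}

For the rate, we require
\begin{equation}\label{cond}
a>1,\qquad b>1,\qquad(2a-1)(2b-1)>4ab\mu^2 .
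\end{equation}
The third inequality follows from the first two if $\mu\le1/2$. For any $\mu<1$, it holds when $\min\{a,b\}>1/(2-2\mu)$. Under \eqref{cond}, fix $1<r<r'<2$ such that
\begin{equation}\label{rprime}
(2a-r')(2b-r')\ge4ab\mu^2 .
\end{equation}

The idea is to compare $w_n$ with an average of roughly the last $\ell\approx\sqrt N$ points $y_k$, and to apply to this average the same correction as to $w_n$. Let
\begin{equation}\label{ell}
\ell\ge n_0+\frac{2\gamma}{1-\mu},\qquad m=\Big\lceil\frac{28\ell}\gamma\Big\rceil<N\le\ell^2,\qquad\theta_n=\frac{h_n}\ell .
\end{equation}
Then $c/\ell\le\theta_n\le\min\{1/2,C/\ell\}$ and $\ell\le m\le t_m\le C\ell$. Also,
\begin{equation}\label{weights}
(t_{n+1}/t_n)^3\le(t_n/t_{n-1})^3\le1+\theta_n/2\qquad(n\ge m).
\end{equation}

For $n\ge m$, we define probability vectors $P_n,Q_n$ on $\{0,\dots,n-1\}$. Let $P_m(k)=Q_m(k)=h_k/\sum_{j<m}h_j$. With $\delta_n$ the unit mass at $n$, let
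\[
P_n^+=(1-\theta_n)P_n+\theta_n\delta_n,\qquad(P_{n+1},Q_{n+1})=\mathcal M_n(P_n^+,Q_n).
\]
Write $y[P]=\sum_kP(k)y_k$, $d[P]=\sum_kP(k)d_k$ and $\Delta[P,Q]=\sum_{j,k}P(j)Q(k)\Delta_{jk}$. Set
\begin{gather*}
\xi_n=w_n-y[P_n],\qquad\zeta_n=z_n-y[Q_n],\qquad\eta_n=y_n-y[P_n]=\xi_n-e_n,\\
p_n=\xi_n+\ell\,d[P_n],\qquad q_n=\zeta_n+\ell\,d[Q_n].
\end{gather*}
Since $\mathcal M_n$ is linear and $\ell\theta_n=h_n$, we have
\begin{align}
(\xi_{n+1},\zeta_{n+1})&=\mathcal M_n(\xi_n^+,\zeta_n),\qquad\text{where }\xi_n^+=\xi_n-h_nd_n-\theta_n\eta_n,\label{xirec}\\
(p_{n+1},q_{n+1})&=\mathcal M_n\big((1-\theta_n)p_n+\theta_ne_n,\ q_n\big).\label{prec}
\end{align}

\begin{lemma}\label{filter}
Under \eqref{cond} and \eqref{ell},
\begin{align}
\sum_{n=m}^{N-1}t_n^{r-1}\Delta[P_{n+1},Q_n]&\le CN^{r-1}R^2,\label{source}\\
\sum_{n=m}^{N-1}t_n^{r+1}\|p_n\|^2&\le C\sum_{n=m}^{N-1}t_n^{r+1}\|d_n\|^2+C\ell^{r+2}R^2 .\label{psum}
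\end{align}
\end{lemma}

\begin{proof}
Suppose that nonnegative numbers $u_k,v_k,f_k$ satisfy, componentwise,
\[
(u_{k+1},v_{k+1})\le\mathcal M_k\big((1-\theta_k)u_k+\theta_kf_k,\ v_k\big)\qquad(k\ge m).
\]
Then $u_{k+1}+\rho v_{k+1}\le u_k+\rho v_k-\theta_ku_k+\theta_kf_k$. Since $b\ge1$, we also have $t_kv_{k+1}\le t_{k-1}v_k+b(u_k+f_k)$. Summing the first inequality and then the second gives
\begin{equation}\label{mass}
\sum_{k=m}^{n-1}u_k+t_nv_n\le C\Big(\ell(u_m+v_m)+\sum_{k=m}^{n-1}f_k\Big).
\end{equation}

Fix $j$ and apply this to $(u_k,v_k,f_k)=(P_k(j),Q_k(j),\delta_k(j))$. We obtain $\sum_{n\ge m}P_n(j)\le C$ and $Q_n(j)\le C/t_n$. Since $\Delta_{jk}\ge0$, Lemma \ref{bounded} yields, for every integer $J\ge1$,
\[
\sum_{\max\{J,m\}\le n<2J}\Delta[P_{n+1},Q_n]\le\frac CJ\sum_{j,k<2J}\Delta_{jk}\le CR^2 .
\]
As $r>1$, summation over $J=1,2,4,\dots$ proves \eqref{source}.

Next, by \eqref{prec}, we may apply \eqref{mass} to $(\|p_k\|,\|q_k\|,\|e_k\|)$. Lemma \ref{bounded} gives $\|p_m\|+\|q_m\|\le CR$ and $\sum_{k<N}\|e_k\|\le CR\sqrt N\le CR\ell$. Hence $\|q_n\|\le CR\ell/t_n$ for $m\le n\le N$. Using \eqref{prec} again, and the convexity of the square, we get
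\[
\|p_{n+1}\|^2\le(1-\theta_n)\|p_n\|^2+C\theta_n\big(\|d_n\|^2+R^2\ell^4t_n^{-4}\big).
\]
By \eqref{weights}, $t_n^{r+1}(1-\theta_n)\le t_{n-1}^{r+1}-\frac12\theta_nt_n^{r+1}$. We multiply the last display by $\ell t_n^{r+1}$ and sum. Since $\sum_{n\ge m}t_n^{r-3}\le C\ell^{r-2}$, this gives \eqref{psum}.
\end{proof}

\begin{lemma}\label{energy}
Let $X_n=\|\xi_n\|^2+\rho\|\zeta_n\|^2$ and $D_n=\ell\Delta[P_n,P_n]$. For $n\ge m$,
\begin{align*}
X_{n+1}+(1+\theta_n)D_{n+1}\le{}&X_n+D_n-\gamma(2-\gamma)\tau_n^2\|d_n\|^2-\alpha_n(2-\alpha_n-\beta_n)\|\xi_n^+-\zeta_n\|^2\\
&-2\theta_n\ip{p_n-h_nd_n}{\eta_n}+\theta_n^2\|\eta_n\|^2+4\ell\alpha_n\Delta[P_{n+1},Q_n].
\end{align*}
\end{lemma}

\begin{proof}
We have $\Delta[\delta_n,P_n]=\ip{d_n-d[P_n]}{\eta_n}+\frac12\Delta[P_n,P_n]$. Hence the nonnegative number $D_n^+=\ell\Delta[P_n^+,P_n^+]$ satisfies
\[
(1+\theta_n)D_n^+\le\frac{D_n^+}{1-\theta_n}=D_n+2h_n\ip{d_n-d[P_n]}{\eta_n}.
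\]
Since $\xi_n=\eta_n+e_n$ and $\ip{e_n}{d_n}=\tau_n\|d_n\|^2$,
\[
\|\xi_n^+\|^2=\|\xi_n\|^2-\gamma(2-\gamma)\tau_n^2\|d_n\|^2-2h_n\ip{d_n}{\eta_n}-2\theta_n\ip{\xi_n-h_nd_n}{\eta_n}+\theta_n^2\|\eta_n\|^2 .
\]
Add the two relations. The terms $2h_n\ip{d_n}{\eta_n}$ cancel, and $\theta_n\xi_n+h_nd[P_n]=\theta_np_n$. It remains to apply Lemma \ref{mix} to \eqref{xirec} and to use
\[
D_{n+1}\le D_n^++2\ell\alpha_n\Delta[P_{n+1},Q_n].
\]
This last inequality follows by expanding both sides, because $\Delta_{jk}\ge0$.
\end{proof}

\begin{theorem}\label{upper}
Suppose that \eqref{cond} holds. Then, for all $N\ge1$,
\[
\sum_{n\ge N}\|w_n-y_n\|^2\le CR^2N^{-1/2}\qquad\text{and}\qquad\res_N\le CRN^{-3/4}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{basic} and dyadic summation, it suffices to prove
\begin{equation}\label{goal}
\sum_{N/2\le n<N}\|d_n\|^2\le CR^2N^{-1/2}.
\end{equation}
Take $\ell=\Lambda\sqrt{t_N}$, where $\Lambda\ge1$ is a large constant chosen below. Until then, constants do not depend on $\Lambda$. For $N\ge N_0(\Lambda)$, condition \eqref{ell} holds and $m\le N/2$. Smaller $N$ are covered by Lemma \ref{bounded}. Put
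\[
Y_n=\|d_n\|^2+X_n/t_n,\qquad\Sigma=\sum_{n=m}^{N-1}t_n^rY_n .
\]

Let $m\le n<N$. Then $t_n\ge\Lambda$ and $\theta_n\le C/(\Lambda\sqrt{t_n})$. The vectors $\xi_n,\xi_n^+,\eta_n,\zeta_n$ have norm at most $C\sqrt{t_nY_n}$, while $\xi_n-\eta_n$ and $\xi_n^+-\eta_n$ have norm at most $C\sqrt{Y_n}$. Therefore each of the three quantities
\begin{gather*}
\alpha_n(2-\alpha_n-\beta_n)\|\xi_n^+-\zeta_n\|^2-\frac{2a}{t_n}\|\eta_n-\zeta_n\|^2,\\
\frac{X_n-\|\eta_n\|^2-\rho\|\zeta_n\|^2}{t_n},\qquad2\theta_nh_n\ip{d_n}{\eta_n}+\theta_n^2\|\eta_n\|^2
\end{gather*}
has absolute value at most $C\Lambda^{-1/2}Y_n$. Moreover, $2\theta_n|\ip{p_n}{\eta_n}|\le C\ell^{-1}\|p_n\|\sqrt{t_nY_n}$.

Let $\kappa=4a(1-\mu^2)/\gamma$. By \eqref{tau} and then \eqref{rprime},
\[
2a\|\eta_n-\zeta_n\|^2+\kappa h_n\ip{\eta_n}{\zeta_n}\ge2a\big(\|\eta_n\|^2+\|\zeta_n\|^2-2\mu\|\eta_n\|\|\zeta_n\|\big)\ge r'\big(\|\eta_n\|^2+\rho\|\zeta_n\|^2\big).
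\]
We insert these estimates in Lemma \ref{energy}, and use $r'>r$ and Young's inequality. For some $c_1>0$ and all large $\Lambda$, this gives
\begin{align*}
X_{n+1}+(1+\theta_n)D_{n+1}\le{}&\Big(1-\frac r{t_n}\Big)X_n+D_n-c_1Y_n+\frac{\kappa h_n}{t_n}\ip{\eta_n}{\zeta_n}\\
&+\frac{Ct_n}{\ell^2}\|p_n\|^2+\frac{4a\ell}{t_n}\Delta[P_{n+1},Q_n].
\end{align*}
Multiply by $t_n^r$ and sum over $m\le n<N$. The terms in $X$ and $D$ telescope, since $t_n^r(1-r/t_n)\le t_{n-1}^r$ and $t_n^r(1+\theta_n)\ge t_{n+1}^r$. By Lemma \ref{bounded}, $X_m+D_m\le CR^2$. Using Lemma \ref{filter} and $\ell^r\le\ell N^{r-1}$, we arrive at
\begin{equation}\label{summed}
t_{N-1}^rX_N+c_1\Sigma\le\kappa I+C\Lambda^{-2}\Sigma+C\ell N^{r-1}R^2,\qquad I=\sum_{n=m}^{N-1}t_n^{r-1}h_n\ip{\eta_n}{\zeta_n}.
\end{equation}

To estimate $I$, let $u_n=y[P_n]+\rho y[Q_n]$. Then $\|u_n\|\le CR$, and $h_n\eta_n=\ell(u_{n+1}-u_n)$ by Lemma \ref{mix}. By \eqref{xirec},
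\[
\|t_{n+1}^{r-1}\zeta_{n+1}-t_n^{r-1}\zeta_n\|\le Ct_n^{r-3/2}\sqrt{Y_n}.
\]
Summation by parts and the Cauchy--Schwarz inequality now give
\[
|I|\le C\ell R\big(N^{r-1}\sqrt{X_N}+\ell^{r-1}R+\ell^{(r-2)/2}\sqrt\Sigma\big).
\]
By Young's inequality and $\ell\le N$, it follows that $\kappa|I|\le t_{N-1}^rX_N+\frac{c_1}4\Sigma+C\ell N^{r-1}R^2$. We fix $\Lambda$ so large that also $C\Lambda^{-2}\le c_1/4$ in \eqref{summed}. Then $\Sigma\le CN^{r-1/2}R^2$, which implies \eqref{goal}.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{weak} and \ref{upper} use the definitions of $y_n$ and $d_n$ only through two facts: $(y_n,d_n)$ lies in the graph of a fixed maximal monotone operator, and $\|d_n-e_n\|\le\mu\|e_n\|$. They use the initialization only through $\|w_0\|,\|z_0\|\le R$. So they also apply to hybrid projection-proximal steps \cite{SS} with this fixed relative error.

They apply as well to the self-adaptive stepsizes of \cite{source}, which satisfy $\lambda_n\downarrow\lambda^*>0$ and $\lambda_{n+1}\|\T w_n-\T y_n\|\le\mu\|e_n\|$. Replacing $d_n$ by $(\lambda^*/\lambda_n)d_n$ does not change $\tau_nd_n$. After this replacement, both facts hold from some index on, with any $\mu'>\mu$ in place of $\mu$. Since \eqref{cond} is strict, a shift of the index gives weak convergence and the rate $O(N^{-3/4})$, with a constant that depends on the problem.
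\end{remark}

\section{Worst-Case Examples}\label{examples}

We now show that Theorems \ref{kimupper} and \ref{upper} are sharp.

\begin{theorem}\label{lower}
Fix $a,b,n_0,\gamma,\mu,\lambda$ as in Section \ref{pre} and \textup{(A$_2$)}, with either $(a,b)=(1,0)$ or $b>0$. There is $c>0$ with the following property. For every $N\ge1$, there are a problem \eqref{MVI} in $\mathbb R^{10}$ satisfying Assumptions \ref{ass}, with $g$ the indicator function of a subspace, and a point $x_0\notin\mathcal S$, such that:
\begin{enumerate}
\item[(a)] if $(a,b)=(1,0)$, then $\T$ is linear and $\res_N\ge cRN^{-1/2}$;
\item[(b)] if $b>0$, then $\res_N\ge cRN^{-3/4}$.
\end{enumerate}
\end{theorem}

The auxiliary symbols from the proof of Theorem \ref{upper} are no longer needed, and we reuse some of them. Let $E=\mathbb R\times\mathbb C^2$, with its real Euclidean inner product and norm $|\cdot|$. On $\mathbb C^2$, put
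\[
A=\operatorname{diag}(i,2i),\qquad\one=(1,1),\qquad\ee=A^{-1}\one=(-i,-i/2).
\]
For small $\eps>0$ and nonzero $v=(-K,m)\in E$, define
\[
f(K,m)=\frac{K\re m_1+\re(\overline{m_1}m_2)+\re(m_1^2)}{K^2+|m|^2},\qquad\sigma(v)=1-\eps f(K,m),
\]
and let $\sigma(0)=1$. Then $|f|\le2$, and $v\mapsto\sigma(v)v$ is Lipschitz on $E$. The factor $\sigma$ will model $\tau_n$ in the system
\begin{equation}\label{ode}
\dot x=-\sigma(F(x))F(x)+\frac at(z-x+\varsigma_1),\qquad\dot z=\frac bt(x-z+\varsigma_2),
\end{equation}
where $\varsigma_1(t)$ and $\varsigma_2(t)$ are perturbations. Solutions are Lipschitz functions that satisfy \eqref{ode} almost everywhere.

\begin{definition}\label{defres}
Let $F:E\to E$ be monotone and Lipschitz on a closed convex set $\Omega\ni x^0$, and let $\vartheta\ge0$. We call $(F,\Omega,x^0)$ \emph{$\vartheta$-resonant} if there are $t_*\ge1$, $\eta>0$ and $M\ge1$ such that the bounds
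\begin{equation}\label{resonant}
M^{-1}\le|F(x(t))|\le M,\qquad\dist(x(t),E\setminus\Omega)\ge M^{-1},\qquad|x(t)-x^0|\le M(1+t)^\vartheta
\end{equation}
hold along
\begin{enumerate}
\item[(i)] some solution $(\bar x,\bar z)$ on $[0,t_*]$ with $\varsigma_1=\varsigma_2=0$ and $\bar x(0)=\bar z(0)=x^0$, and
\item[(ii)] every solution on any interval $[t_*,t']$ that starts within $\eta$ of $(\bar x,\bar z)(t_*)$ and has $|\varsigma_1|,|\varsigma_2|\le\eta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{transfer}
Let $\eps$ be sufficiently small in terms of $\gamma$ and $\mu$, and let $(F,\Omega,x^0)$ be $\vartheta$-resonant. Then there is $c>0$ such that, for every $N\ge1$, some problem in $E\times E$ with a subspace constraint satisfies Assumptions \ref{ass} and has $\res_N\ge cRN^{-(1+\vartheta)/2}>0$. If $F$ is linear and $\Omega=E$, then $\T$ can be taken linear.
\end{lemma}

\begin{proof}
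It suffices to treat large $N$, and by scaling we may take $\lambda=1$. Decreasing $\mu$ if necessary, we assume that $\gamma(1+\mu^2)<2(1-\mu)$. Let $\omega=\delta N^{-1/2}$ and $\omega'=(1+2\eps)\omega/\gamma$, with $\delta\in(0,1)$ chosen below. The constants in $O(\cdot)$ do not depend on $N$, $\delta$ or the iteration index.

\emph{Step 1: the problem.} Let $\Omega_N$ be the intersection of $\Omega$ with the closed ball of radius $3M(1+N\omega)^\vartheta$ about $x^0$. Let $G$ be the Yosida approximation of $\omega'F+N_{\Omega_N}$ of index $2/\mu$. In the linear case, take $G=\omega'F$ instead.

Define symmetric operators $Q$ and $B$ on $E$ by
\[
\ip{Qv}v=\frac{\sigma(v)|v|^2}{1+2\eps},\qquad B=(Q^{-1}-I)^{1/2}.
\]
Since $\frac{1-2\eps}{1+2\eps}I\le Q\le I$, we have $\|B\|\le\mu/2$ for small $\eps$. Let $g$ be the indicator function of $E\times\{0\}$, and put
\[
\T(u,\nu)=(G(u)-B\nu,\ Bu),\qquad x_0=(x^0,0).
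\]
Then $\T$ is monotone and $\mu$-Lipschitz, $\mathcal S=G^{-1}(0)\times\{0\}\ne\emptyset$, and $R=O(N^{\vartheta/2})$.

Write $w_k=(u_k,\nu_k)$ and $z_k=(v_k,\tilde\nu_k)$. Direct computation gives $y_k=(y_k',0)$ and $d_k=(d_k',\pi_k)$, where
\[
y_k'=u_k-G(u_k)+B\nu_k,\qquad d_k'=G(y_k'),\qquad\pi_k=Q^{-1}\nu_k-BG(u_k).
\]
Also, $\dist(0,(\T+\partial g)y_k)=|d_k'|$.

\emph{Step 2: the step length.} Call $k$ \emph{good} if $u_k$ satisfies \eqref{resonant} at $t=k\omega$, with $2M$ in place of $M$. The index $0$ is good. Suppose that $0,\dots,n$ are good, where $n\le N$, and let $k\le n$. By Lemma \ref{standard}(b), $G=\omega'F+O(\omega^2)$ within distance $1/(4M)$ of $u_k$.

By our choice of $\mu$, we have $\|I-h_kQ^{-1}\|\le1-c$. The second component of $x_{k+1}$ is $(I-h_kQ^{-1})\nu_k+O(\omega)$, and $\mathcal M_k$ forms convex combinations. Hence $\nu_k$ and $\tilde\nu_k$ are $O(\omega)$ up to the index $n+1$. It follows that
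\[
d_k'=\omega'F(u_k)+O(\omega^2),\qquad u_k-v_k=O(k\omega),\qquad|u_{k+1}-u_k|+|v_{k+1}-v_k|=O(\omega).
\]

Put $r_k=\omega^2+\omega/(k+1)$. Then $\pi_{k+1}=(I-h_kQ^{-1})\pi_k+O(r_k)$ and $\pi_0=O(\omega)$, so $\pi_k=O(r_k)$. Since $\nu_k=Q(\pi_k+BG(u_k))$ and $I-BQB=Q$, we obtain $e_k=(Qd_k',QBd_k')+O(r_k)$. Consequently,
\[
\ip{e_k}{d_k}=\frac{\sigma(d_k')}{1+2\eps}\|d_k\|^2+O(r_k\|d_k\|),\qquad h_kd_k'=\omega\,\sigma(F(u_k))F(u_k)+O(r_k).
\]
We have shown that
\begin{equation}\label{euler}
\begin{aligned}
u_{k+1}&=u_k-\omega\,\sigma(F(u_k))F(u_k)+\alpha_k(v_k-u_k)+O(r_k),\\
v_{k+1}&=v_k+\beta_k(u_k-v_k)+O(br_k).
\end{aligned}
\end{equation}

\emph{Step 3: comparison with \eqref{ode}.} The samples $(\bar x,\bar z)(k\omega)$ also satisfy \eqref{euler}, because this solution is Lipschitz and $|\bar x-\bar z|=O(t)$. If $E_k$ is the larger of $|u_k-\bar x(k\omega)|$ and $|v_k-\bar z(k\omega)|$, then $E_{k+1}\le(1+O(\omega))E_k+O(r_k)$. Hence $E_k=O(\omega\log(1/\omega))$ for $k\le n+1$ with $k\omega\le t_*$.

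When $(k+1)\omega\ge t_*$, we have $r_k=O(\omega^2)$. So on $[t_*,(n+1)\omega]$, the piecewise linear interpolant of $(u_k,v_k)$ solves \eqref{ode} with $|\varsigma_i|=O(\omega t)=O(\delta^2)$. We fix $\delta$ so that this bound is at most $\eta$.

For large $N$, Definition \ref{defres} now shows that $n+1$ is good. By induction, all $k\le N$ are good. Thus $|d_k'|\ge c\omega$ for all $k\le N$, and the claim follows from $R=O(N^{\vartheta/2})$.
\end{proof}

The next lemma describes the resonance. For $U\in\mathbb C^2$ with $U_1\ne0$, put
\[
\chi(U)=\frac{U_2\overline{U_1}}{U_1|U_1|},\qquad\Gamma(U)=|U_1|\big(1+\re\chi(U)\big),\qquad\mathcal K=\{U:U_1\ne0,\ |\chi(U)-1|\le3/2\}.
\]
All three are invariant under the rotations $e^{\theta A}$. On the cone $\mathcal K$, the quantities $\Gamma(U)$, $|U_1|$ and $|U|$ are comparable. Since $\chi(\pm\ee)=\pm i/2$, both $\ee$ and $-\ee$ lie in the interior of $\mathcal K$.

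\begin{lemma}\label{turn}
There are absolute constants $\delta_0,c_0>0$ with the following property. Let $K,p>0$ and $U^0\in\mathcal K$, and suppose that $k:=p/(K+|U^0|)\le\delta_0$. Let $U$ be Lipschitz on $[0,\theta_1]$, where $\theta_1\le2\pi$, with $U(0)=U^0$. Suppose that
\begin{equation}\label{turnhyp}
|U'+AU-pf(K,U)\one|\le\delta_0k|U^0|
\end{equation}
holds almost everywhere until $|U|$ first leaves $[\frac12|U^0|,2|U^0|]$. Then $|U|$ never leaves this interval. If $\theta_1=2\pi$, then $U(2\pi)\in\mathcal K$ and $\Gamma(U(2\pi))\ge(1+c_0k)\Gamma(U^0)$.
\end{lemma}

\begin{proof}
Scaling $K$, $p$ and $U$ together, we assume that $|U^0|=1$. For $\frac12\le|U|\le2$, we have $|f|+|\nabla_Uf|\le C/(K+1)$. Hence $U(\theta)=e^{-\theta A}U^0+O(k)$, which proves the first claim. Inserting this in the variation of constants formula gives
\begin{equation}\label{period}
\begin{aligned}
U(2\pi)&=U^0+p\int_0^{2\pi}f(K,e^{-\theta A}U^0)\,e^{\theta A}\one\,d\theta+O(\delta_0k)\\
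&=U^0+\frac{\pi p}{K^2+1}W(U^0)+O(\delta_0k),
\end{aligned}
\end{equation}
where $W(U)=(KU_1+\overline{U_1}U_2,\ U_1^2)$.

We differentiate $\chi$ and $\Gamma$ at $U^0$ in the direction $W(U^0)$. Since $W$ commutes with $e^{\theta A}$, we may compute at a point with $U_1=s>0$. Writing $\chi=x+iy$, we find
\[
\partial_W\chi=-K\chi+s(1-x^2+2y^2-3ixy).
\]
Therefore
\begin{align*}
\partial_W\Gamma&=Ks+s^2(1+x+2y^2),\\
\tfrac12\partial_W|\chi-1|^2&=-K\big(|\chi-1|^2+x-1\big)-s\big((1+x)(x-1)^2+(2+x)y^2\big).
\end{align*}
On $\mathcal K$ we have $x\ge-1/2$, and here $s\ge c$. So the first expression is at least $c(K+1)$. The second is at most $-c(K+1)$ when $\frac54\le|\chi-1|\le\frac32$.

Finally, $p(K+1)/(K^2+1)\ge k$, and the increment in \eqref{period} is $O(k)$. For small $\delta_0$, Taylor's formula shows that $\Gamma$ increases by at least $ck$, and that $|\chi-1|$ decreases if it was at least $5/4$. If it was smaller than $5/4$, it changes by $O(k)$ and stays below $3/2$.
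\end{proof}

To verify \eqref{turnhyp}, we use the following observation. Since $\re\ee_1=0$, for $K>0$ we have
\[
|f|\le\frac{C|m|}{K+|m|},\qquad|\partial_Kf|+|\partial_{\ee}f|\le\frac{C|m|}{(K+|m|)^2}.
\]
Hence, if $\tilde K=(1+O(\eps))K$, the number $\varrho=O(\min\{|U|,\eps K\})$ is real, and $\eps$ is small, then
\begin{equation}\label{fpert}
(1+O(\eps))f(\tilde K,U+\varrho\ee)=f(K,U)+O\Big(\frac{\eps|U|}{K+|U|}\Big).
\end{equation}

In the two examples below, constants depend only on $a$ and $b$, and $\eps$ is sufficiently small. The constant $M$ in \eqref{resonant} may depend on $\eps$. We abbreviate $\sigma=\sigma(F(x(t)))$ and use the clock $\theta=\int\sigma\,dt$. A \emph{turn} is an interval on which $\theta$ increases by $2\pi$.

\begin{example}\label{exkim}
Let $(a,b)=(1,0)$, $F(s,\xi)=(s,A\xi)$ and $x^0=(-1/\eps,\ee)$. Then $(F,E,x^0)$ is $0$-resonant.
\end{example}

\begin{proof}
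Take $\eta=\eps^4$. Since $z$ is constant, $X=tx$ satisfies $\dot X=-\sigma(FX)FX+x^0+O(\eta)$. Without the perturbation, and with $X(0)=0$, this equation has a solution with locally Lipschitz derivative. It gives the required solution $\bar x=X/t$.

Write $FX=(-K,U+\ee)$. In the clock $\theta$,
\[
K'=-K+\eps^{-1}+O(1),\qquad U'=-AU+\frac\eps\sigma f(K,U+\ee)\one+O(\eta),
\]
with $K(0)=0$ and $U(0)=-\ee$. Let $t_*$ be the time at which $\theta=\log(1/\eps)$. Then $K=\eps^{-1}+O(1)$ for $t\ge t_*$. Also $U(t_*)=-e^{-\theta A}\ee+O(\eps\log(1/\eps))$, so $U(t_*)\in\mathcal K$ and $\Gamma(U(t_*))\ge c$.

We apply Lemma \ref{turn} on successive turns, with the values $1/\eps$ and $\eps$ for $K$ and $p$. Suppose that a turn starts at $U^0\in\mathcal K$ with $\Gamma(U^0)\ge\Gamma(U(t_*))$. Then $k\le\eps^2$ and $k|U^0|\ge c\eps^2$. By \eqref{fpert}, the left side of \eqref{turnhyp} is $O(\eps k|U^0|+\eps^4)$, so the lemma applies. By induction, $\Gamma(U)$ increases by at least $c\eps^2$ on every turn.

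For $t\ge2t_*$, this gives $|FX|\ge c(K+|U|)\ge c\eps^2t$. For $t\le2t_*$, we have $|FX|\ge K\ge c\min\{t,1\}/\eps$. Thus $|F(x(t))|\ge c\eps^2$ at all times. Finally, $\ip{FX}X\ge0$ gives $|X|\le Ct/\eps$, so $x(t)$ is bounded.
\end{proof}

When $b>0$, the anchor $z$ follows the trajectory. In the second example the trajectory drifts along a curve, so that its running average stays away from the curve and keeps driving the resonance.

\begin{example}\label{exmainge}
Let $a,b>0$, and put
\[
P=\frac12+\frac a{2b+1},\qquad\kappa=1+\frac1{2a+2b+1},\qquad\bar t=\eps^{-5},\qquad s^\circ(t)=\sqrt{\frac t{\eps P}},\qquad s_0=s^\circ(\bar t).
\]
For small $\iota>0$, let $\varphi$ be the convex function with $\varphi(s_0)=0$ whose continuous derivative equals $-\kappa/s_0$ for $s\le s_0$, equals $-1/s$ for $s\ge s_0+\iota$, and is affine in between. Define
\[
\psi(\xi)=\eps^{-1}+\ip\one\xi,\qquad F(s,\xi)=\big(\varphi'(s)\psi(\xi),\ A\xi-\varphi(s)\one\big),\qquad\Omega=\{0\le\psi\le2/\eps\}.
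\]
Then $(F,\Omega,x^0)$ is $\frac12$-resonant for suitable $\iota$ and $x^0$.
\end{example}

\begin{proof}
The map $F$ is Lipschitz on $\Omega$. It is monotone there because, for $x=(s,\xi)$ and $z=(\tilde s,\tilde\xi)$, the product $\ip{F(x)-F(z)}{x-z}$ equals
\[
\psi(\xi)\big[\varphi(\tilde s)-\varphi(s)-\varphi'(s)(\tilde s-s)\big]+\psi(\tilde\xi)\big[\varphi(s)-\varphi(\tilde s)-\varphi'(\tilde s)(s-\tilde s)\big].
\]
We keep these coordinates and write $F(x)=(-K,m)$. Note that $\psi=\eps^{-1}-\ip\ee m$.

\emph{Step 1: the initial segment.} Put
\[
\psi_0=\frac{\eps^{-1}}{1+\kappa^2|\ee|^2s_0^{-2}},\qquad m^0=\frac{\kappa^2\psi_0}{s_0^2}\,\ee,\qquad F_0=\Big(-\frac{\kappa\psi_0}{s_0},\,m^0\Big).
\]
Let $x^1$ be the point with $s=s_0$ and $m=m^0$. Along the ray $x^1+\mathbb R_+F_0$, the derivative of $m$ is $Am^0-\kappa^2\psi_0s_0^{-2}\one=0$. So $F=F_0$ on this ray. Put $v=\sigma(F_0)F_0/(a+b+1)$ and $x^0=x^1+(b+1)\bar tv$. Then
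\[
\bar x(t)=x^0-(b+1)tv,\qquad\bar z(t)=x^0-btv
\]
solves the unperturbed system on $[0,\bar t]$. Since $\kappa P/(a+b+1)=1/(2b+1)$, at time $\bar t$ we have $s=s_0$ and $(s-\tilde s)/s=1/(2b+1)+O(\eps)$.

Near this state the velocities are bounded uniformly in $\iota$, and
\[
t\dot s/s\ge P-\frac a{2b+1}+O(\eps)=\frac12+O(\eps).
\]
So for small $\iota$, the solution reaches $s=s_0+2\iota$ at a time $t_*$, while $t$, $x$ and $z$ change by at most $\eps^{10}$. Fix such an $\iota$, and let $\eta=\min\{\iota/2,\eps^{10}\}$. The bounds \eqref{resonant} hold on $[0,t_*]$ for large $M$.

Now consider a solution as in Definition \ref{defres}(ii). We work on the maximal interval on which $s>s_0+\iota$ and $|m|<1$. Steps 2 and 3 show that neither condition can fail.

\emph{Step 2: the drift.} The variables $\hat s=s/s^\circ$ and $\hat z=\frac{2b+1}{2b}\tilde s/s^\circ$ start within $O(\eps)$ of $1$. Near $(1,1)$, they satisfy
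\[
t\dot{\hat s}=P\Big(\frac1{\hat s}-\hat s\Big)+\frac{2ab}{2b+1}(\hat z-\hat s)+O(\eps),\qquad t\dot{\hat z}=\Big(b+\frac12\Big)(\hat s-\hat z)+O(\eta).
\]
For a large constant $C_1$, the rectangle $|\hat s-1|\le C_1\eps$, $|\hat z-1|\le(C_1+1)\eps$ is therefore invariant. Consequently,
\begin{equation}\label{drift}
\frac s{s^\circ},\qquad\frac{2t\dot s}s,\qquad(2b+1)\frac{s-\tilde s}s,\qquad K\sqrt{\frac{\eps t}P}\qquad\text{are all }1+O(\eps).
\end{equation}
In particular, $s$ increases and $K\le C\eps^2$.

\emph{Step 3: the oscillation.} Let $Z=A\tilde\xi-[\varphi(s)+\varphi'(s)(\tilde s-s)]\one$. Differentiation gives
\begin{align*}
\dot m&=-\sigma Am+\frac{\sigma\psi}{s^2}\one+\frac at(Z-m)+O(\eta/t),\\
t\dot Z&=b(m-Z)+\frac{t\dot s(s-\tilde s)}{s^2}\one+O(\eta).
\end{align*}
At time $\bar t$ we have $Z=m^0=O(\eps^5)$, because $\bar z-\bar x$ is parallel to $F_0$. Between $\bar t$ and $t_*$, the slope $\varphi'(s)$ changes from $-\kappa/s_0$ to $-1/s$. Hence $Z(t_*)=H_*\one+O(\eps^5)$, with a real number $H_*=\frac{\kappa-1}{2b+1}+O(\eps)$.

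Let $H$ solve $t\dot H=-bH+t\dot s(s-\tilde s)/s^2$ with $H(t_*)=H_*$. By \eqref{drift}, $c\le H\le C$ and $\dot H=O(1/t)$. Define
\[
\varrho=\frac1{\eps s^2}+\frac{aH}t,\qquad U=m-\varrho\ee,\qquad V=Z-H\one .
\]
Then $\varrho=O(1/t)$ and $\dot\varrho=O(1/t^2)$. Since $1/t\le\eps^5$, the equations become
\begin{equation}\label{Ueq}
\begin{aligned}
\dot U&=-\sigma AU-\frac atU+\frac{a\eps H}tf(K,U+\varrho\ee)\one+\frac1tO\big(|V|+\eps|U|+\eps^5\big),\\
t\dot V&=b(U-V)+O(\eps^5).
\end{aligned}
\end{equation}
The initial values are $V(t_*)=O(\eps^5)$ and
\begin{equation}\label{seed}
U(t_*)=\eps^5\Big(\kappa^2P-P-\frac{a(\kappa-1)}{2b+1}\Big)\ee+O(\eps^6)=\eps^5(\kappa-1)\Big(\kappa P+\frac12\Big)\ee+O(\eps^6).
\end{equation}
In particular, $U(t_*)\in\mathcal K$.

Let $U^*(t)=\max_{[t_*,t]}|U|$. Since $|m|<1$, both $U$ and $V$ are $O(1)$, and so $\dot U=-AU+O(\eps|U|+\eps^5)$. Thus $\tilde V=V+\frac btA^{-1}U$ satisfies $t\dot{\tilde V}=-b\tilde V+O(\eps|U|+\eps^5)$. This gives
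\begin{equation}\label{Vbound}
|V|\le C(\eps U^*+\eps^5).
\end{equation}
Then \eqref{Ueq} yields $t\frac d{dt}|U|\le-a|U|+C\eps$. Hence $U^*\le C\eps$ and $|m|\le C\eps$.

\emph{Step 4: the oscillation persists.} Let $t_*=t^0<t^1<\cdots$ be the endpoints of successive turns. Put $U^j=U(t^j)$ and $\Gamma_j=\Gamma(U^j)$. We prove by induction that
\begin{equation}\label{induct}
U^j\in\mathcal K\qquad\text{and}\qquad U^*(t^j)\le C_2|U^j|,
\end{equation}
where $C_2\ge1$ is fixed below. This holds for $j=0$. Assume that it holds up to the index $j$. By \eqref{seed}, $|U^j|\ge c\eps^5/C_2$.

On the next turn, or on a final incomplete turn, we apply Lemma \ref{turn} in the clock $\theta$ to $(t/t^j)^aU$, with the parameters $K(t^j)$ and $p=a\eps H(t^j)/t^j$. The factor $(t/t^j)^a$ removes the term $-aU/t$ from \eqref{Ueq}. By \eqref{drift} and $c\eps^5/C_2\le|U^j|\le C\eps$,
\[
k\le C\eps^4,\qquad k|U^j|\ge\frac{c\eps|U^j|}{t^j(\eps^2+|U^j|)}\ge\frac c{t^j}\max\Big\{|U^j|,\frac{\eps^4}{C_2}\Big\}.
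\]
During the turn, $t$, $H$ and $K$ vary by factors $1+O(\eps)$. Moreover, $\varrho\le CC_2|U^j|$ and $\varrho\le C\eps^3K$. By \eqref{fpert}, \eqref{Ueq}, \eqref{Vbound} and the homogeneity of $f$, the left side of \eqref{turnhyp} is at most $C(C_2)\,\eps k|U^j|$. So the lemma applies for small $\eps$. It shows that $|U|$ is comparable to $|U^j|$ during the turn. If the turn is complete, it also gives $U^{j+1}\in\mathcal K$ and
\[
\Gamma_{j+1}\ge\Big(1-\frac C{t^j}\Big)\Big(1+\frac{c\eps}{t^j(\eps^2+\Gamma_j)}\Big)\Gamma_j,
\]
where $c$ and $C$ do not depend on $C_2$.

Thus $\Gamma_{j+1}\ge\Gamma_j/2$, and $\Gamma_{j+1}\ge\Gamma_j$ whenever $\Gamma_j\le c_3\eps$, for a small constant $c_3$. The same holds for all earlier turns, so
\[
\Gamma_{j+1}\ge\min\Big\{\frac{c_3\eps}2,\ \max_{l\le j+1}\Gamma_l\Big\}.
\]
On the other hand, $U^*(t^{j+1})\le C\min\{\eps,\max_{l\le j+1}\Gamma_l\}$. Hence $U^*(t^{j+1})\le C'|U^{j+1}|$, where $C'\ge1$ does not depend on $C_2$. Taking $C_2=C'$ closes the induction.

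It follows that $|U|\ge c\eps^5$ for all $t\ge t_*$. Since $\varrho\le C\eps^3K$, we get $|F(x)|\ge c(K+|U|)\ge c\eps^5$. The other bounds in \eqref{resonant} follow from $|F(x)|\le C\eps$, $\psi=\eps^{-1}+O(\eps)$, $s\le2s^\circ(t)$ and $\xi=A^{-1}(m+\varphi(s)\one)$, because $|\varphi(s)|$ grows only logarithmically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $\eps$ small enough for Lemma \ref{transfer} and for the relevant example. Example \ref{exkim}, with $\vartheta=0$, gives (a). Example \ref{exmainge}, with $\vartheta=1/2$, gives (b).
\end{proof}

\begin{remark}
The loss in Theorem \ref{lower}(a) is caused only by the variation of $\tau_n$. In that example the map $w\mapsto d$ is linear, and Lemma \ref{basic} gives $\ip dw\ge\|d\|^2/(1+\mu)$. Hence $w\mapsto w-\gamma d/(1+\mu)$ is nonexpansive. For such maps, Halpern's iteration with weights $1/(n+2)$ has fixed-point residual at most $2R/(n+1)$ \cite{Lieder}. So for $n_0=2$, replacing every $\tau_n$ by its lower bound $1/(1+\mu)$ improves the rate on the same problem from $N^{-1/2}$ to $N^{-1}$.
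\end{remark}

\section{Conclusion}

We determined the worst-case order of the best residual of the proximal and contraction method under two accelerating corrections. It is $N^{-1/2}$ for Kim's correction and, under \eqref{cond}, $N^{-3/4}$ for Maing\'e's. The lower bounds are worst-case statements: the problem depends on $N$, and we have not optimized the constants. We leave open the exact exponent when \eqref{cond} fails, and whether the last iterate obeys the same upper bound as the best one.

\end{document}
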